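# Exact Gibbs sampling for infinitely many armed bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner draws arms from an unknown reservoir and observes their means $\mu$ only through noisy pulls. Work on this model has focused on finding good arms. We ask instead for an arm whose law is *exactly* the reservoir tilted by $e^{\lambda\mu}$. For reservoirs whose mass near the optimum satisfies a doubling condition, we give an exact sampler and a lower bound that matches its cost instance by instance, up to a factor $\log\log\lambda$. For $\beta$-regular reservoirs the bounds match up to constants. The optimal cost is $\lambda^2$ if $\beta<2$, $\lambda^2\log\lambda\log\log\lambda$ if $\beta=2$, and $\lambda^\beta$ if $\beta>2$, and the sampler does not need to know $\beta$. Exactness is free for these reservoirs, whereas for other doubling reservoirs it can cost a polynomial factor.

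## 1 Introduction

Many learning procedures select a candidate at random, with a preference for good ones. The standard rule reweights a base distribution by $e^{\lambda\mu}$, where $\mu$ is the expected reward of the candidate. This *Gibbs distribution* is the optimal policy of KL-regularized reward maximization. Often the base distribution is available only as a generator, and $\mu$ only through noisy evaluations. Replacing $\mu$ by an estimate changes the output law, and properties that depend on the exact law, such as incentive compatibility, are then lost.

For $K$ candidates, Dughmi et al. (2017) showed that exact sampling is possible nonetheless. Their *basic exponential Bernoulli race* accepts a random candidate with probability $e^{-\lambda(1-\mu)}$. It applies to infinitely many candidates, but needs at least $e^{\lambda(1-\mu^*)}$ draws, where $\mu^*$ is the best mean. Their *fast race* evaluates all the candidates and uses $O(\lambda^4K^2\log(\lambda K))$ samples.

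We determine the cost of exact sampling when the candidates come from an infinite reservoir, as in the bandit model of Berry et al. (1997) and Wang et al. (2008). To our knowledge, this cost was not known. There are two obstacles. First, most arms must be discarded after a few pulls, and early discarding biases the output. Second, rejection sampling needs a tight upper bound on $\mu^*$, and no finite experiment provides one with certainty.

Our starting point is the SiRI algorithm of Carpentier and Valko (2015) for simple regret. Suppose that a fraction of order $\varepsilon^\beta$ of the arms is $\varepsilon$-optimal. Their analysis groups the arms by dyadic gap and multiplies the size of each group by the number of pulls needed to discard one of its members. With confidence levels that vary with the scale, the sum is dominated by one of its ends unless $\beta=2$. An $\varepsilon$-optimal arm thus costs $\varepsilon^{-\max(2,\beta)}$, up to logarithms for $\beta\ge2$. One could feed a SiRI-based estimate of $\mu^*$ to the fast race, but a direct count then gives a bound of about $\lambda^{\beta+2+\max(2,\beta)}$. We instead build the scale-by-scale elimination into the sampler, in a form whose bias can be cancelled exactly. Our contributions are the following.

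- We give an exact sampler, GiRI, for doubling reservoirs. Its expected cost is at most of order $H_\lambda\log\log\lambda$, for an explicit functional $H_\lambda$ of the reservoir.
- We prove an instance-wise lower bound of order $H_\lambda$.
- For $\beta$-regular reservoirs, we find the optimal cost up to constants for every $\beta>0$. Here the lower bound also holds for approximate samplers that know the reservoir.
- In two extensions, we separate exact from approximate sampling, and we show that exact sampling has exponential cost if nothing is assumed about the reservoir.

Other work relaxes exactness. Chen and Ghahramani (2016) use bandit algorithms for approximate sampling from a finite set. Pseudo-marginal chains (Andrieu and Roberts, 2009) are exact only in the limit. Pedramfar and Ravanbakhsh (2026) study the cumulative KL regret of learning a tilted distribution. Our construction belongs to the literature on Bernoulli factories (Keane and O'Brien, 1994), and we credit its tools where we use them.

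## 2 Setting

**Learning setting.** An arm $\nu$ is a reward distribution with mean $\mu(\nu)$, and the reservoir $\mathcal L$ is a distribution over arms. At each step, the learner either *draws* a new arm from $\mathcal L$ or *pulls* an arm already drawn, which yields an independent reward. Rewards are its only information about an arm. The learner may randomize, and it eventually returns one of its arms. Its cost $T$ is the total number of draws and pulls.

Given $\lambda>0$, the target is
$$\pi(d\nu)=\frac{e^{\lambda\mu(\nu)}\,\mathcal L(d\nu)}{\mathbb E_{\mathcal L}[e^{\lambda\mu}]}.$$
A sampler is *exact* for $\mathcal L$ if it stops almost surely and the returned arm has law $\pi$.

**Assumption on the samples.** The following holds throughout.

**Assumption 1 (Bounded rewards).** All rewards lie in $[0,1]$.

**Assumption on the arm reservoir distribution.** Let $\mu^*$ be the essential supremum of $\mu$ under $\mathcal L$. Write $\Delta=\mu^*-\mu$ for the gap of an arm, and $G(\varepsilon)=\mathbb P_{\mathcal L}(\Delta\le\varepsilon)$. The learner knows neither $\mu^*$ nor $G$.

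**Assumption 2 ($D$-doubling).** For a known $D\ge2$, we have $G(2\varepsilon)\le D\,G(\varepsilon)$ for all $\varepsilon>0$.

We call $\mathcal L$ *$\beta$-regular* if $E\varepsilon^\beta\le G(\varepsilon)\le E'\varepsilon^\beta$ on $(0,1]$ for some $E,E'>0$. This is the assumption of Carpentier and Valko (2015), up to the values of the constants. It implies Assumption 2 for every $D\ge\max(2,2^\beta E'/E)$. The doubling condition also allows logarithmic corrections, an atom at $\mu^*$, and exponents that change with the scale.

## 3 Main results

We begin with the lower bounds and then describe the sampler. Both involve the quantities
$$H_\lambda=\mathbb E_{\mathcal L}\left[\sup_{1/\lambda\le\varepsilon\le1}\frac{\lambda\varepsilon}{G(\varepsilon)\,(\Delta+\varepsilon)^2}\right],
\qquad
\Phi_\beta(\lambda)=\begin{cases}\lambda^2&\text{if }\beta<2,\\ \lambda^2\log\lambda\,\log\log\lambda&\text{if }\beta=2,\\ \lambda^\beta&\text{if }\beta>2.\end{cases}$$

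### 3.1 Lower bounds

The proof of the next theorem is in Appendix C.

**Theorem 1 (Lower bounds).** *Let $\mathcal L$ be any reservoir of Bernoulli arms with means in $[1/4,3/4]$.*

- *Doubling case. If $\mathcal L$ is $D$-doubling, then every sampler that is exact for all $2D^2$-doubling reservoirs has $\mathbb E_{\mathcal L}[T]\ge c\,H_\lambda$.*
- *Regular case. If $\mathcal L$ is $\beta$-regular, then every sampler whose output under $\mathcal L$ is within total variation $1/4$ of $\pi$ has $\mathbb E_{\mathcal L}[T]\ge c\,\Phi_\beta(\lambda)$.*

*Both bounds hold for $\lambda\ge\lambda_0$. The constants $c>0$ and $\lambda_0$ depend only on $D$ in the first case, and only on $\beta,E,E'$ in the second.*

**Remark 1.** The form of $H_\lambda$ has a simple explanation. A mass of order $G(\varepsilon)$ could be hidden at height $\mu^*+\varepsilon$ without breaking the doubling property. The remaining arms would then have Gibbs probability about $e^{-\lambda\varepsilon}$, so an exact sampler must exclude this alternative with that error probability. This takes $\lambda\varepsilon/G(\varepsilon)$ arms, and an arm with gap $\Delta$ must be pulled $(\Delta+\varepsilon)^{-2}$ times.

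### 3.2 GiRI and its upper bounds

We call our sampler GiRI, for *Gibbs sampling from a Reservoir of Infinitely many arms*.

**The GiRI algorithm.** Let $\sigma(z)=1/(1+e^{-z})$. A coin has *odds* $e^z$, or *log-odds* $z$, if it lands heads with probability $\sigma(z)$. By pulling an arm of unknown mean $\mu$, one can flip a coin whose log-odds is a given nondecreasing affine function of $\mu$ (Lemma 1).

Let $\Lambda=16\log(2D)$, assume $\lambda\ge\Lambda$, and set $J=\lfloor\log_2(\lambda/\Lambda)\rfloor$. For $0\le k\le J$, define
$$\varepsilon_k=2^{-k},\qquad s_k=4\log\big(2D\,(1+\min(k,J-k))\big),\qquad \theta_k=s_k2^k,\qquad t_k=\lceil112\,Ds_k4^k\rceil .$$
Let $\kappa=1/(16D^5)$, and let $A$ be a large integer that depends only on $D$.

The basic tool is the *sieve at level $m$*, which processes an arm in stages $k=0,1,\dots,J$. Stage $k$ flips a coin with log-odds
$$s_k+\theta_k(\mu-m).$$
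If the flip requests more than $t_k$ pulls, it is *paused* and the arm moves on. If it ends in heads, the arm also moves on. If it ends in tails, the arm is discarded. An arm that gets through stages $0,\dots,j$ is a *$j$-survivor*. To *draw a $j$-survivor*, we run these stages on fresh arms until one gets through.

> **Locate**
> 1. Set $m_0=0$.
> 2. For $j=0,\dots,J$: draw $b_j=A(J-j+1)$ $j$-survivors at level $m_j$ and pull each of them $\lceil A\lambda2^j\rceil$ more times. Let $m_{j+1}$ be the largest of the resulting averages, minus $\varepsilon_j/4$.
> 3. Return $m_{J+1}$.

> **Certify$(m)$**
> 1. Sieve a single sequence of fresh arms at level $m$ until it contains at least $n_j=\lceil A\lambda\varepsilon_j\rceil$ $j$-survivors for every $j\le J$. Skip stage $k$ once the quotas of all $j\ge k$ are met.
> 2. For each $j$, pull each of the first $n_j$ $j$-survivors $A4^j$ more times. Call it *high* if the resulting average exceeds $m+\varepsilon_j$.
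> 3. Return *yes* if, for every $j$, at most $\kappa n_j$ of them are high. Otherwise return *no*.

> **Algorithm 1: GiRI.** Parameters: $\lambda,D$. Repeat independent rounds until an arm is returned.
> 1. Let $m$ be the output of Locate.
> 2. If Certify$(m)$ returns *no*, end the round.
> 3. Draw a $J$-survivor $\nu$ at level $m$ and finish its paused flips. If one of them is tails, end the round.
> 4. Put each $k\le J$ in a set $S$ independently with probability $\sigma(-s_k)$. Let $\theta=\lambda-\sum_{k\in S}\theta_k$.
> 5. Define three coins. Coin $X$ has log-odds $\theta(\mu(\nu)-m)-2\lambda\varepsilon_J$. Coin $Y$ is heads if a fresh run of Certify$(m)$ returns *yes* and an independent event of probability $1/4$ occurs. Coin $Z$ flips $X$ and $Y$ until they agree and takes their common value.
> 6. Using Lemma 2, return $\nu$ with probability equal to the *odds* of $Z$. Otherwise end the round.

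**Discussion.** The sieve follows SiRI in spending about $\Delta^{-2}$ pulls on an arm with gap $\Delta$. Its confidence levels $s_k$ are smallest at the two ends of the range of scales, since either end may dominate the cost. Screening candidates with cheap tests is also the principle of delayed acceptance (Christen and Fox, 2005). Here the screening probability depends on the unknown mean, so we cannot divide by it numerically. We use logistic tests because the reciprocal of their product is a positive combination of exponentials in $\mu$. Step 4 samples one term of this combination.

**Remark 2.** Both Locate and Certify can be wrong. Exactness uses only the fact that the *probability* of the answer *yes* is exponentially small in $\lambda(\mu^*-m)$. This probability is never computed. It serves as a normalizing factor common to all arms. Dughmi et al. (2017) use the expectation of an estimate of $\mu^*$ in a similar role, as an additive shift.

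**Main result.** The guarantees for GiRI are as follows.

**Theorem 2 (Upper bounds).** *Let $\lambda\ge16\log(2D)$. GiRI is exact for every reservoir satisfying Assumptions 1 and 2, and its cost is bounded as follows.*

- *Doubling case. $\mathbb E[T]\le C\,H_\lambda\log\log\lambda$, where $C$ depends only on $D$.*
- *Regular case. If the reservoir is also $\beta$-regular, then $\mathbb E[T]\le C\,\Phi_\beta(\lambda)$, where $C$ depends only on $D,\beta,E,E'$.*

*Short proof sketch.* All the sieve coins of an arm land heads with probability $r(\mu)=\prod_k\sigma(s_k+\theta_k(\mu-m))$. The average of $e^{\theta(\mu-m)}$ over $S$ is proportional to $e^{\lambda(\mu-m)}/r(\mu)$, so the last step cancels the bias of the sieve. The coin $Y$ keeps the odds of $Z$ below $1/3$ for every value of $m$.

For the cost, a fraction of order $G(\varepsilon_k)$ of the arms reaches stage $k$, and each of them then receives at most $t_k$ pulls. Summing over the scales gives the bounds. The full proof is in Appendix B. ∎

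**Discussion.** On regular reservoirs, GiRI matches the best approximate sampler that knows $\mathcal L$, up to a constant. It receives only an upper bound $D$ on the doubling constant. The factor $\log\log\lambda$ cannot be removed from the general bound, because for $\beta=2$ the quantity $H_\lambda$ is of order $\lambda^2\log\lambda$.

## 4 Extensions of GiRI

We now examine what changes when exactness is relaxed, and when Assumption 2 is dropped.

### 4.1 Approximate sampling and the price of exactness

Keeping only the scale $\varepsilon=1/\lambda$ in $H_\lambda$ gives
$$W_\lambda=\frac{\mathbb E_{\mathcal L}[(\Delta+1/\lambda)^{-2}]}{G(1/\lambda)},\qquad\text{so that}\qquad W_\lambda\le H_\lambda\le\lambda W_\lambda .$$
The following result is proved in Appendix D.

**Corollary 1.** *Let $\delta\in(0,1)$. Under the conditions of Theorem 2, a variant of GiRI samples within total variation $\delta$ of $\pi$ with $\mathbb E[T]\le C\,W_\lambda\log^3\lambda$, where $C$ depends only on $D$ and $\delta$.*

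**Discussion.** Fix $\beta>2$ and take Bernoulli arms with $\mu^*=3/4$ and
$$G(\varepsilon)=\min\{1,\max(2\varepsilon,\lambda^{-2/\beta})^\beta\}.$$
This reservoir is $2^\beta$-doubling and has an atom of mass $\lambda^{-2}$ at $\mu^*$. The expectation in $W_\lambda$ is bounded, so $W_\lambda=O(\lambda^2)$. Taking $\varepsilon=\lambda^{-2/\beta}/2$ gives $H_\lambda\ge\lambda^{3-2/\beta}/2$ for large $\lambda$. By Theorem 1 and Corollary 1, exactness costs a factor of at least $\lambda^{1-2/\beta}$ on these instances, up to logarithms.

### 4.2 Dealing with arbitrary reservoirs

Without an assumption on the reservoir, no sampler improves on the number of draws of the basic race by more than a factor of two.

**Proposition 1.** *Suppose that a sampler is exact for all reservoirs satisfying Assumption 1. On every reservoir with $\mu^*<1$, its expected number of draws is at least $e^\lambda/(2\,\mathbb E_{\mathcal L}[e^{\lambda\mu}])\ge e^{\lambda(1-\mu^*)}/2$.*

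*Proof.* Let $N$ be the number of draws under $\mathcal L$. Assume $\mathbb E[N]<\infty$ and set $\eta=1/(2\mathbb E[N])$. Mix $\mathcal L$, with weight $1-\eta$, with an arm that always pays $1$. Under the mixture, the sampler stops without drawing the new arm with probability $\mathbb E[(1-\eta)^N]\ge1/2$. The Gibbs probability of that arm is therefore at most $1/2$, which forces $\eta e^\lambda\le\mathbb E_{\mathcal L}[e^{\lambda\mu}]$. ∎

**Conclusion.** The elimination scheme behind optimal simple regret can be made exactly unbiased. This gives the cost of exact Gibbs sampling up to constants for regular reservoirs, and up to a factor $\log\log\lambda$ for doubling ones. Our constants are large and we have not optimized their dependence on $D$. The lower bounds concern arms with variance bounded away from zero, and faster rates may be possible otherwise.

## A Additional notation

The symbols $\lesssim$ and $\gtrsim$ hide factors that depend only on $D$, and also on $\beta,E,E'$ in the regular case. We write $G_k=G(\varepsilon_k)$ and
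$$M_k=\max_{k\le j\le J}\frac{\lambda\varepsilon_j}{G_j},\qquad U=\sum_{k=0}^Js_k4^kG_kM_k .$$
For a level $m$, let $u=(\mu^*-m)_+$ be its undershoot and $v=(m-\mu^*)_+$ its overshoot. Then $m-\mu=\Delta+v-u$. Every level used by the algorithm is at least $-1/4$, so $u\le5/4$.

The parameters satisfy
$$\sum_k\theta_k\le\lambda,\qquad\sum_ke^{-s_k/2}\le\frac14,\qquad e^{-s_k}\le\frac1{4D},\qquad\Lambda\le\lambda\varepsilon_J<2\Lambda. \tag{1}$$
Indeed, the first sum is at most $2^J\sum_{l\ge0}2^{-l}(4\log(2D)+4l)\le2^J\Lambda$. The second is at most $2(2D)^{-2}\sum_{l\ge1}l^{-2}$. The last term of $U$ shows that $U\ge\lambda2^J\gtrsim\lambda^2$.

## B Full proof of Theorem 2

### B.1 Roadmap

We first construct the coins. We then estimate the fraction of arms that survive each stage, at an arbitrary level. These estimates give the guarantees for Locate and Certify, from which we deduce exactness and $\mathbb E[T]\lesssim U$. Finally, we evaluate $U$.

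Whenever independent trials are repeated until a stopping time, we compute their expected total cost by Wald's identity. We take $A$ large enough for the finitely many requirements below, each of which depends only on $D$.

### B.2 Coin constructions

The first lemma combines the two-coin method of Gonçalves et al. (2017) with the gambler's ruin.

**Lemma 1.** *Let $\theta\ge0$, $b\in\mathbb R$ and $n=\lfloor\theta\rfloor+1$. From an arm of unknown mean $\mu$, one can flip a coin with log-odds $z=\theta\mu+b$ using at most $e\min(n^2,\,n+2n^2/|z|)$ pulls in expectation.*

*Proof.* Replace each reward $x$ by a Bernoulli$(x)$ variable, which has mean $\mu$. A *batch* consists of a Poisson$(\theta/n)$ number of pulls, and it succeeds if all of them give $1$. It costs at most one pull on average and succeeds with probability $p=e^{-\theta(1-\mu)/n}\ge1/e$.

Let $g=e^{(\theta+b)/n}$ and generate a step of a random walk as follows. With probability $1/(1+g)$, step down. Otherwise run a batch, step up if it succeeds, and start the step again if it fails. The odds of an upward step are $gp=e^{z/n}$, and a step costs at most $e$ pulls on average.

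Run the walk from $0$ until it reaches $\pm n$, and output heads at $+n$. By the gambler's ruin formula, the odds of heads are $e^z$. The expected number of steps is $n\tanh(z/2)/\tanh(z/(2n))$, or $n^2$ if $z=0$. The claim follows from $\tanh(ny)\le n\tanh y$ and $\coth y\le1+1/y$ for $y>0$. ∎

We use the following theorem of Huber (2016). For $C>1$ and $\eta\in(0,1)$, there is an algorithm that turns a coin of unknown bias $p\le(1-\eta)/C$ into a coin of bias $Cp$, with at most $9.5\,C/\eta$ flips in expectation.

**Lemma 2.** *From a coin with unknown odds $o\le1/3$, one can generate an event of probability $o$ with at most $76$ flips in expectation.*

*Proof.* The coin has bias $p=o/(1+o)\le1/4$, so a coin of bias $2p$ costs at most $38$ flips. Choose $k\ge1$ with probability $2^{-k}$ and flip the latter coin $k$ times. All the flips are heads with probability $\sum_{k\ge1}p^k=o$, and $k$ has mean $2$. ∎

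### B.3 The number of survivors at each scale

Fix a level $m$. Let $P_j$ be the probability that a fresh arm is a $j$-survivor, with $P_{-1}=1$.

**Lemma 3.** *For every level $m$ and all $0\le k\le j\le J$, the following hold.*

*(a) An arm with $\Delta\le u+\varepsilon_j/2$ is a $j$-survivor with probability at least $e^{-\lambda v}/2$.*

*(b) We have*
$$\frac{e^{-\lambda v}}{2D}\,G(u+\varepsilon_j)\le P_j\le2D\,G(u+\varepsilon_j).$$
*If one stage is omitted, the upper bound holds with $4D^2$ in place of $2D$.*

*(c) We have $P_{k-1}/P_j\lesssim e^{\lambda v}\,G_k/G_j$.*

*Proof.* (a) Such an arm has $m-\mu\le v+\varepsilon_j/2$, so coin $k\le j$ has log-odds at least $s_k/2-\theta_kv$. We have $\sigma(y-w)\ge e^{-w}\sigma(y)$ for $w\ge0$. By (1), all these coins, if run to completion, are heads with probability at least
$$e^{-\lambda v}\prod_k\sigma(s_k/2)\ge e^{-\lambda v}\Big(1-\sum_ke^{-s_k/2}\Big)\ge\frac{e^{-\lambda v}}2 .$$
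In that case the arm survives.

(b) The lower bound follows from (a) and doubling. For the upper bound, call stage $k$ *hostile* to an arm if $\Delta\ge u+2\varepsilon_k$. The coin of a hostile stage has log-odds at most $-s_k$. By Lemma 1, it needs on average at most
$$e\,(2\theta_k+8\theta_k^2/s_k)\le28\,s_k4^k$$
pulls. It is therefore paused with probability at most $1/(4D)$, by Markov's inequality, and it is heads with probability at most $1/(4D)$. So the arm gets through a hostile stage with probability at most $1/(2D)$.

If exactly $l$ of the stages $0,\dots,j$ are hostile, they are the last $l$, and $\Delta\le u+2^{l+1}\varepsilon_j$. For $l=j+1$ this inequality holds because $\Delta\le1$. The stages are independent given the arm, so
$$P_j\le\sum_{l\ge0}(2D)^{-l}\,G(u+2^{l+1}\varepsilon_j)\le\sum_{l\ge0}(2D)^{-l}D^{l+1}\,G(u+\varepsilon_j)=2D\,G(u+\varepsilon_j).$$
Omitting one stage loses at most one factor $1/(2D)$.

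(c) By (b) and doubling, $P_{k-1}\le2D^2G(u+\varepsilon_k)$. This also holds for $k=0$, since $G(u+1)=1$. It remains to show that
$$\frac{G(u+\varepsilon_k)}{G(u+\varepsilon_j)}\le D\,\frac{G_k}{G_j}.$$
If $u\le\varepsilon_k$, the numerator is at most $DG_k$ and the denominator is at least $G_j$. If $u>\varepsilon_k$, the ratio is at most $G(2u)/G(u)\le D$, and $G_k\ge G_j$. ∎

By (c), the expected cost of drawing one $j$-survivor is at most
$$\frac{1+\sum_{k\le j}t_kP_{k-1}}{P_j}\ \lesssim\ e^{\lambda v}\sum_{k\le j}s_k4^k\frac{G_k}{G_j}\ \le\ \frac{e^{\lambda v}\,U}{\lambda\varepsilon_j}. \tag{2}$$
The undershoot does not appear in this bound.

### B.4 Locating and certifying the level

Call a level *good* if $\mu^*-\varepsilon_J/2\le m\le\mu^*$.

**Lemma 4.** *The output of Locate is good with probability at least $1/2$, and this probability tends to $1$ as $A\to\infty$, uniformly in $\lambda$ and in the $D$-doubling reservoir. Its overshoot satisfies $\mathbb E[e^{\lambda v}]\le2$. The expected cost of Locate is $\lesssim U$.*

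*Proof.* We track the property $\mu^*-\varepsilon_j\le m_j\le\mu^*$, which holds for $j=0$. Suppose that it holds for $j$. By Lemma 3, a $j$-survivor has $\Delta\le\varepsilon_j/8$ with probability at least
$$\frac{G(\varepsilon_j/8)/2}{2D\,G(2\varepsilon_j)}\ge\frac1{4D^5}.$$
Suppose that one of the $b_j$ survivors has such a gap, and that all the averages are within $\varepsilon_j/8$ of their means. Then $\mu^*-\varepsilon_j/2\le m_{j+1}\le\mu^*$. By Hoeffding's inequality, the output fails to be good with probability at most
$$\sum_{j\le J}\Big(e^{-b_j/(4D^5)}+2b_j\,e^{-A\lambda\varepsilon_j/32}\Big).$$
Since $b_j=A(J-j+1)$ and $\lambda\varepsilon_j\ge16\cdot2^{J-j}$, this tends to $0$ as $A\to\infty$, uniformly in $J$.

Let $v_j$ be the overshoot of $m_j$, so that $v_0=0$. All means are at most $\mu^*$. Whatever happened in the earlier phases, Hoeffding's inequality gives, for $x\ge0$,
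$$\mathbb P(v_{j+1}>x)\le b_j\,e^{-2A\lambda2^j(\varepsilon_j/4+x)^2}\le b_j\,e^{-A\lambda\varepsilon_j/8}\,e^{-A\lambda x}\le e^{-A\lambda x}.$$
Hence $\mathbb E[e^{\lambda v_{j+1}}]\le A/(A-1)\le2$.

By (2), the expected cost is $\lesssim\sum_jb_j\big(U/(\lambda\varepsilon_j)+\lambda2^j\big)\lesssim U+\lambda2^J\lesssim U$. ∎

Let $c(m)$ be the probability that Certify$(m)$ returns *yes*.

**Lemma 5.** *If $m$ is good, then $c(m)\ge1/2$. For every $m\ge-1/4$,*
$$c(m)\le e^{2\lambda\varepsilon_J-\lambda u}, \tag{3}$$
*and the expected cost of Certify$(m)$ is $\lesssim e^{\lambda v}U$.*

*Proof.* For a fixed $j$, the first $n_j$ $j$-survivors are independent and identically distributed. We will not need independence across different $j$.

*Good levels.* All means are at most $m+\varepsilon_j/2$, so an arm is high at scale $j$ with probability at most $e^{-A/2}\le\kappa/2$. Hoeffding's inequality and a union bound give $1-c(m)\le\sum_je^{-\kappa^2n_j/2}$. This is at most $1/2$ for large $A$, since $n_j\ge A2^{J-j}$.

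*Proof of (3).* The bound is trivial if $u<2\varepsilon_J$. Otherwise $v=0$, and there is $j\le J$ with $2\varepsilon_j\le u<4\varepsilon_j$. By Lemma 3, a $j$-survivor has $\Delta\le\varepsilon_j/2$ with probability at least
$$\frac{G(\varepsilon_j/2)/2}{2D\,G(5\varepsilon_j)}\ge\frac1{4D^5}.$$
Such an arm has mean at least $m+3\varepsilon_j/2$, so it is high with probability at least $1/2$. Each $j$-survivor is thus high with probability at least $2\kappa$. For $A\ge2/\kappa^2$, we obtain
$$c(m)\le e^{-2\kappa^2n_j}\le e^{-\kappa^2A\lambda u/2}\le e^{-\lambda u}.$$

*Cost.* Let $N_j$ be the position in the sequence of the $n_j$-th $j$-survivor. It has mean $n_j/P_j$ and standard deviation at most $\sqrt{n_j}/P_j$. Since $\sum_jn_j^{-1/2}\le4$,
$$\mathbb E\Big[\max_{j\ge k}N_j\Big]\le\max_{j\ge k}\frac{n_j}{P_j}+\sum_{j\ge k}\frac{\sqrt{n_j}}{P_j}\le5\max_{j\ge k}\frac{n_j}{P_j}.$$
Arm $i$ enters stage $k$ only if $i\le\max_{j\ge k}N_j$ and it gets through the earlier stages. The first condition is determined by the preceding arms. By Lemma 3(c), the expected cost of stage $k$ is therefore at most
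$$5\,t_kP_{k-1}\max_{j\ge k}\frac{n_j}{P_j}\lesssim e^{\lambda v}s_k4^kG_kM_k .$$
The bound for $k=0$ also covers the draws. The additional pulls cost $\sum_jn_jA4^j\lesssim\lambda2^J\le U$. ∎

### B.5 Exactness

Condition on the level $m$ of a round and write $c=c(m)$. If $c=0$, the round returns nothing, so assume $c>0$.

By (1), we have $\theta\in[0,\lambda]$, and hence $\theta(\mu-m)\le\lambda u$. By (3), the odds of $X$ satisfy
$$o_X=e^{\theta(\mu-m)-2\lambda\varepsilon_J}\le1/c. \tag{4}$$
The odds of $Y$ are $c/(4-c)$. Flipping two coins until they agree multiplies their odds, a device also used by Stumpf-Fétizon and Gonçalves (2025). Thus $Z$ has odds $o_Xc/(4-c)\le1/3$, and Lemma 2 applies whether or not $m$ is good.

Let
$$r(\mu)=\prod_{k\le J}\sigma\big(s_k+\theta_k(\mu-m)\big),\qquad\zeta=\prod_{k\le J}(1+e^{-s_k})\le2 .$$
An arm whose coins are all heads is a $J$-survivor. Step 3 therefore passes an arm on to step 4 according to the subprobability measure $r(\mu(\nu))\,\mathcal L(d\nu)/P_J$. Moreover,
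$$\mathbb E_S\big[e^{\theta(\mu-m)}\big]=e^{\lambda(\mu-m)}\prod_{k\le J}\frac{1+e^{-s_k-\theta_k(\mu-m)}}{1+e^{-s_k}}=\frac{e^{\lambda(\mu-m)}}{\zeta\,r(\mu)}. \tag{5}$$
Multiplying the contributions of steps 2, 3 and 6 gives
$$\mathbb P(\text{the round returns an arm in }d\nu\mid m)=\frac{c^2\,e^{-2\lambda\varepsilon_J}}{(4-c)\,\zeta\,P_J}\;e^{\lambda(\mu(\nu)-m)}\,\mathcal L(d\nu). \tag{6}$$
For every $m$, this measure is a multiple of $\pi$.

If $m$ is good, then $c\ge1/2$, $P_J\le2D^2G_J$, and $\mathbb E_{\mathcal L}[e^{\lambda(\mu-m)}]\ge e^{-\lambda\varepsilon_J}G_J$. Since $\lambda\varepsilon_J<2\Lambda$, the total mass of (6) is then $\gtrsim1$. By Lemma 4, the expected number of rounds is $\lesssim1$. In particular, GiRI stops almost surely, and its output has law $\pi$.

### B.6 Upper bound on the number of draws and pulls

We bound the expected cost of steps 2 to 6 given $m$.

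By Lemma 5 and (2), step 2 and the draw of the survivor cost $\lesssim e^{\lambda v}U$.

Running coin $k$ to completion takes at most $4e\theta_k^2$ pulls on average. Given the arm, this number is independent of the other stages, and the coin is completed only if the arm gets through all of them. By Lemma 3(b), finishing the paused flips costs at most
$$\sum_k4e\theta_k^2\;\frac{4D^2G(u+\varepsilon_J)}{P_J}\lesssim e^{\lambda v}\lambda^2 .$$

By (4), the coins $X$ and $Y$ are both tails with probability at least $\frac34(1+1/c)^{-1}\ge3c/8$. With Lemmas 1, 2 and 5, step 6 costs $\lesssim(\lambda^2+e^{\lambda v}U)/c$ when it is executed. Because of step 2, it is executed with probability at most $c$.

Steps 2 to 6 thus cost $\lesssim e^{\lambda v}U$. By Lemma 4, a whole round costs $\lesssim U$ in expectation, and so $\mathbb E[T]\lesssim U$.

**Doubling case.** Since $G$ is nondecreasing, $M_k\le2M_{k+1}$. Hence $4^kM_k$ at least doubles from each $k$ to the next. For a given gap $\Delta$, let $K$ be the largest $k\le J$ with $\varepsilon_k\ge\Delta$. For $j\ge K$ we have $(\Delta+\varepsilon_j)^2\le4\cdot4^{-K}$. Therefore
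$$\sum_{k\le J}4^kM_k\mathbf 1\{\Delta\le\varepsilon_k\}\le2\cdot4^KM_K\le8\sup_{1/\lambda\le\varepsilon\le1}\frac{\lambda\varepsilon}{G(\varepsilon)(\Delta+\varepsilon)^2}.$$
Taking expectations gives $U\le8H_\lambda\max_ks_k\lesssim H_\lambda\log\log\lambda$.

**Regular case.** Here $M_k\lesssim\lambda\,(2^{(\beta-1)k}+2^{(\beta-1)J})$. Using (1), we get
$$U\lesssim\lambda^2+\lambda^\beta\sum_{k\le J}s_k2^{(2-\beta)k}.$$

- Case $\beta<2$. Since $s_k\lesssim1+J-k$, the sum is $\lesssim\lambda^{2-\beta}$.
- Case $\beta=2$. The sum is $\lesssim\log\lambda\,\log\log\lambda$.
- Case $\beta>2$. Since $s_k\lesssim1+k$, the sum is $\lesssim1$.

In all three cases, $U\lesssim\Phi_\beta(\lambda)$. ∎

## C Full proof of Theorem 1

### C.1 Reduction to a single arm

We view the sampler from the position of one arm, in the spirit of Lee and Valiant (2021). Assume $\mathbb E_{\mathcal L}[T]<\infty$, and let $\bar N$ be the expected number of draws.

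Generate in advance, under $\mathcal L$, all the arms, their reward sequences, and the seed of the sampler. Let $\omega_{-i}$ denote all of this except the mean and the rewards of arm $i$. Whether arm $i$ is drawn depends only on $\omega_{-i}$. Choose $(i,\omega_{-i})$ from the probability measure that gives index $i$ the component $\mathbb P(d\omega_{-i},\ i\text{ is drawn})/\bar N$. Then run the sampler with an external Bernoulli arm of mean $\mu^*-x$ in position $i$.

Let $\tau$ be the number of pulls of the external arm. Let $Q_x$ be the law of the *transcript*, which consists of $(i,\omega_{-i})$ and the rewards observed from that arm. Write $\bar\tau(x)$ for the mean of $\tau$, and $a(x)$ for the probability that the external arm is returned.

By independence, the expectation of a sum over the drawn arms equals $\bar N$ times the corresponding expectation under $Q=\int Q_x\,dG(x)$. In particular,
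$$\mathbb E_{\mathcal L}[T]=\bar N+\bar N\int\bar\tau\,dG,\qquad\mathbb P(\text{output gap}\le\varepsilon)=\bar N\int_{[0,\varepsilon]}a\,dG. \tag{7}$$

Let $h^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, which is at most $\mathrm{KL}(P\|P')$. Two Bernoulli laws with means in $[1/8,7/8]$ have divergence at most $10$ times the squared difference of their means. For such means, Wald's identity gives
$$h^2(Q_y,Q_x)\le10\,\bar\tau(y)\,(x-y)^2. \tag{8}$$
Unless stated otherwise, gaps are taken in the support of $G$, which contains $0$.

### C.2 Doubling case

Let $K_D=1+\sum_{l\ge0}D^{l+1}e^{-2^l}$. Splitting the gaps into dyadic ranges gives
$$\mathbb E_{\mathcal L}[e^{-\Delta/\varepsilon}]\le K_D\,G(\varepsilon)\qquad\text{for all }\varepsilon>0. \tag{9}$$
Set $B=4+2\log(2K_D)$, assume $\lambda\ge8B$, and fix $\varepsilon\in[B/\lambda,1/8]$.

**The alternative reservoir.** Define $\mathcal L'$ by replacing each arm with $\Delta\le\varepsilon$, with probability $1/2$, by a *special* Bernoulli arm of mean $\mu^*+\varepsilon$. Let $G'$ be its gap distribution function, and let $\phi(y)=\max(\varepsilon,y-\varepsilon)$. Then
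$$\tfrac12G(\phi(y))\le G'(y)\le G(\phi(y))\qquad\text{and}\qquad\phi(2y)\le3\phi(y).$$
Hence $\mathcal L'$ is $2D^2$-doubling, and the sampler is exact for it.

Let $p$ be the probability under $\mathcal L'$ that the output is not special. By exactness and (9),
$$p\le\frac{\mathbb E_{\mathcal L}[e^{-\lambda\Delta}]}{e^{\lambda\varepsilon}G(\varepsilon)/2}\le2K_D\,e^{-\lambda\varepsilon}. \tag{10}$$

**Change of measure.** For a finite sequence of rewards from one arm, let $R$ be the ratio of its marginal likelihoods under $\mathcal L'$ and under $\mathcal L$. The non-special part of $\mathcal L'$ dominates $\mathcal L/2$, so $R\ge1/2$. Let $R_i$ be the final value of this ratio for arm $i$, and let $I$ be the returned arm.

Given the seed, the likelihood of a history factorizes over the arms. Applying the domination to the factor of arm $I$ gives
$$p\ge\frac12\,\mathbb E_{\mathcal L}\Big[\prod_{i\ne I}R_i\Big].$$
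We use two elementary inequalities, valid for $R\ge1/2$:
$$\log R\le1+(\sqrt R-1)^2,\qquad-\log R\le1-R+4(\sqrt R-1)^2 .$$
They follow from $1-1/w\le\log w\le w-1$ with $w=\sqrt R$. Together with Jensen's inequality, they yield
$$-\log p\le\log2+\mathbb E_{\mathcal L}\Big[\log R_I-\sum_i\log R_i\Big]\le2+\bar N\,\mathbb E_Q\big[1-R+5(\sqrt R-1)^2\big].$$

Let $Q'$ be the law of the transcript when the external arm is drawn from $\mathcal L'$. The measure $Q$ is carried by finite transcripts, and $R=dQ'/dQ$ on them. Therefore
$$h^2(Q,Q')=\mathbb E_Q[(\sqrt R-1)^2]+(1-\mathbb E_Q[R]),$$
and both terms are nonnegative. It follows that $-\log p\le2+5\bar Nh^2(Q,Q')$. With (10) and $\lambda\varepsilon\ge B$, this gives
$$\bar N\,h^2(Q,Q')\ge\lambda\varepsilon/10. \tag{11}$$

**Pulls at each gap.** Fix any gap $y$. A special arm has transcript law $Q_{-\varepsilon}$. For $x\le\varepsilon$, the triangle inequality and (8) give
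$$h^2(Q_x,Q_{-\varepsilon})\le2h^2(Q_y,Q_x)+2h^2(Q_y,Q_{-\varepsilon})\le40\,\bar\tau(y)(y+\varepsilon)^2 .$$
The replaced arms have mass $G(\varepsilon)/2$. By joint convexity, $h^2(Q,Q')\le20\,G(\varepsilon)\,\bar\tau(y)(y+\varepsilon)^2$. Then (11) gives
$$\bar N\,\bar\tau(y)\ge\frac{\lambda\varepsilon}{200\,G(\varepsilon)(y+\varepsilon)^2}.$$

The left side does not depend on $\varepsilon$, so we may take the supremum over $[B/\lambda,1/8]$. Extending this range to $[1/\lambda,1]$ changes the supremum by a factor depending only on $D$, by doubling at the lower end and by monotonicity of $G$ at the upper end. Integrating over $y$ and using (7) gives $\mathbb E_{\mathcal L}[T]\gtrsim H_\lambda$. ∎

### C.3 Regular case, $\beta\ne2$

A regular reservoir is doubling, and $\mathbb E_{\mathcal L}[e^{-\lambda\Delta}]\ge G(1/\lambda)/e$. The tail of the series in (9) therefore shows that $\pi(\Delta>B'/\lambda)\le1/4$ for a constant $B'$. Put $\varepsilon=B'/\lambda$. By the total variation guarantee and (7),
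$$\bar N\int_{[0,\varepsilon]}a\,dG\ge\frac12. \tag{12}$$
Also, since $\bar N\int a\,dG=1$,
$$\text{for every }\rho>0\text{ there is a gap }x'\le\rho\text{ with }\bar Na(x')\le1/G(\rho). \tag{13}$$
These two facts hold for every $\beta$.

**Case $\beta>2$.** By (12), $\mathbb E_{\mathcal L}[T]\ge\bar N\ge1/(2G(\varepsilon))\gtrsim\lambda^\beta$.

**Case $\beta<2$.** By regularity, there is a constant $L\ge1$ such that $G(L\varepsilon)\ge8G(\varepsilon)$ for large $\lambda$. Take $x'$ from (13) with $\rho=L\varepsilon$. For $x\le\varepsilon$, (8) gives
$$a(x)\le2a(x')+2h^2(Q_x,Q_{x'})\le2a(x')+20L^2\varepsilon^2\,\bar\tau(x).$$
Inserting this in (12) gives $1/2\le1/4+20L^2\varepsilon^2\,\mathbb E_{\mathcal L}[T]$. Hence $\mathbb E_{\mathcal L}[T]\gtrsim\lambda^2$. ∎

### C.4 Regular case, $\beta=2$

As in the sequential tests of Farrell (1964), the iterated logarithm arises because good arms cannot be lost at a substantial rate on every time scale.

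Let $x,x'\le\rho$ be gaps, and let $\mathcal E$ be an event determined by $(i,\omega_{-i})$ and the first $\lfloor t\rfloor$ external rewards. The log-likelihood ratio of these rewards has mean at most $10t\rho^2$, and each of its terms ranges over an interval of length at most $6\rho$. For $w\ge20t\rho^2$, Hoeffding's inequality gives
$$Q_x(\mathcal E)\le e^wQ_{x'}(\mathcal E)+\exp\Big(-\frac{w^2}{72\,t\rho^2}\Big). \tag{14}$$

Let $\ell=\log\lambda$, $F(t)=Q_0(\tau>t)$ and $q=F(\lambda)$. We take $\lambda$ large. We may assume $\bar N\le\lambda^2\ell^2$, since otherwise the claim follows from (7).

**Good arms must last.** Take $\rho=\lambda^{-2/3}$ and $x'$ from (13). Apply (14), with $t=\lambda$ and $w=1$, to the events $\{\tau>\lambda\}$ and $\{\tau\le\lambda\text{ and the arm is returned}\}$. For $x\le\varepsilon$, this gives
$$a(x)\le e\,q+e\,a(x')+2e^{-\lambda^{1/3}/72}.$$
Insert this in (12). Both $G(\varepsilon)/G(\rho)$ and $\bar Ne^{-\lambda^{1/3}/72}$ tend to zero, so
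$$\bar Nq\gtrsim\lambda^2,\qquad\text{and consequently}\qquad q\ge\ell^{-3}. \tag{15}$$

**Most time scales lose few good arms.** For $0\le k\le\frac14\log_2\lambda$, define
$$\alpha_k=\frac{4^k}{(\log\ell)^2},\qquad\gamma_k=\frac{4^k\log\ell}{5000}.$$
The intervals $(\alpha_k,\gamma_k]$ lie in $(0,\lambda]$, and each point belongs to $O(\log\log\ell)$ of them. By (15),
$$\sum_k\log\frac{F(\alpha_k)}{F(\gamma_k)}\le O(\log\log\ell)\,\log\frac1q=O(\log\ell\,\log\log\ell).$$
The number of indices is of order $\ell$, so at least half of them satisfy
$$F(\alpha_k)-F(\gamma_k)\le\ell^{-1/2}F(\alpha_k).$$
Call these indices *quiet*.

**Quiet scales are expensive.** Let $k$ be quiet and let $x\le2^{-k}$. We use (14) with $\rho=2^{-k}$ to compare the gaps $x$ and $0$. Taking $(t,w)=(\alpha_k,1)$ gives
$$Q_x(\tau>\alpha_k)\ge F(\alpha_k)/e-\ell^{-4}.$$
Taking $(t,w)=(\gamma_k,\frac14\log\ell)$ gives
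$$Q_x(\alpha_k<\tau\le\gamma_k)\le\ell^{-1/4}F(\alpha_k)+\ell^{-4}.$$
Since $F(\alpha_k)\ge q\ge\ell^{-3}$, subtracting yields $Q_x(\tau>\gamma_k)\ge q/4$.

Finally, $\bar\tau(x)=\int_0^\infty Q_x(\tau>t)\,dt$, and the intervals $(\gamma_k/4,\gamma_k]$ are disjoint. By (7), (15) and $G(2^{-k})\ge E4^{-k}$,
$$\mathbb E_{\mathcal L}[T]\ge\frac{3\bar Nq}{16}\sum_{k\text{ quiet}}\gamma_k\,G(2^{-k})\gtrsim\lambda^2\,\ell\log\ell .$$
∎

## D Proof of Corollary 1

Remove step 2 of GiRI. Replace steps 5 and 6 by one flip of a coin with odds $\frac\delta2\,o_X$, obtained from Lemma 1, and return $\nu$ on heads.

If $m$ is good, then $o_X\le1$, so the probability of heads is within a factor $1+\delta/2$ of its odds. By (5), the output of such a round is within total variation $\delta/2$ of $\pi$. As in Section B.5, the round returns an arm with probability at least $c_D\delta$, where $c_D>0$ does not depend on $A$.

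By Lemma 4, we can choose $A=A(D,\delta)$ so that the level fails to be good with probability at most $\min(1/2,\,c_D\delta^2/4)$. The final output then comes from such a level with probability at most $\delta/2$. The total variation error is thus at most $\delta$, and the expected number of rounds is at most $2/(c_D\delta)$.

By the middle expression in (2) and the bounds on the overshoot in Lemma 4, the expected cost of a round is at most a constant depending on $D$ and $\delta$ times
$$\lambda^2+(J+1)^2\,\Big(\max_ks_k\Big)\,\frac1{G_J}\sum_{k\le J}4^kG_k .$$
We have $\sum_{k\le J}4^kG_k\le\frac43\,\mathbb E_{\mathcal L}[\max(\Delta,\varepsilon_J)^{-2}]$, $\varepsilon_J\ge1/\lambda$, and $\lambda^2\le4W_\lambda$. The displayed quantity is therefore $\lesssim W_\lambda\log^3\lambda$. ∎
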